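\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf Optimal Transport of Compactly Supported Measures over
Discrete-time Nonlinear Systems: A Hahn--Banach Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Elamvazhuthi, Grover, and Berman on the transport of probability measures by {\it stochastic} feedback. The setting is a discrete-time system with continuous dynamics and a compact control set, together with compactly supported initial and target measures. The theorem assumes that every point of the target support is reachable in $N$ steps from every point of the initial support. It asserts that some feedback laws carry the initial measure to the target in $N$ steps, and that they can be chosen to minimize any given continuous running cost. We use reachability only to obtain an inequality for a telescoping sum. One application of the Hahn--Banach theorem to this inequality, followed by Riesz representation and disintegration, produces feedback laws that are both feasible and optimal. The proof needs no approximation by Dirac measures, no compactness in spaces of measures, and no measurable selection of controls.
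\end{abstract}

\section{INTRODUCTION}

The {\it optimal transport problem} \cite{villani} asks for the cheapest way to rearrange one probability measure into another. When the measures describe a population of agents, the mass has to move along trajectories of a control system, and it is no longer clear that any rearrangement is possible. Elamvazhuthi, Grover, and Berman \cite{egb} studied this question for continuous discrete-time systems with a compact control set and randomized feedback. For compactly supported measures, they proved that reachability between all points of the two supports implies reachability between the measures \cite[Theorem IV.5]{egb}. They also proved that an optimal transport then exists for each continuous running cost \cite[Theorems V.1, V.2]{egb}. Their proof treats a Dirac initial measure with a finitely supported target, then two finitely supported measures, and then passes to a narrow limit. A second compactness argument gives the minimizer.

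Later work follows a different route. Terpin, Lanzetti, and D\"orfler \cite{terpin} reduce a broad class of control problems for measures to static transport problems. They compute the optimal cost between points by dynamic programming, and combine an optimal coupling for this cost with measurable optimal input maps. Wu and Rantzer \cite{wu} relate the static problem to measures on trajectories and to a dual problem with Bellman inequalities. They assume that the cost between points is finite and continuous, and that its minimizers depend measurably on the endpoints. Both works rely on a {\it measurable selection} of controls and on the existence theory of the static problem. See also \cite{preciado,moreno} for recent uses of linear programs over state-control measures in discrete time.

The tools of the present paper are classical. Strassen \cite{strassen} used the Hahn--Banach theorem to construct measures with given marginals, and Edwards \cite{edwards} gives a proof of Monge--Kantorovich duality based on it. For $N=1$ and dynamics $T(\bx,\bu)=\bu$, our argument is essentially the familiar Hahn--Banach proof of that duality on compact spaces. Testing state-control measures against increments of functions along the dynamics is the basis of the linear programming approach to optimal control \cite{vinter,hll,lhpt}. The idea of characterizing feasible flows by dual inequalities is familiar from finite networks \cite{gale}.

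Our contribution is to apply the Hahn--Banach argument directly to the dynamic problem of \cite{egb}, where reachability supplies exactly the bound that the argument needs. Controllability and existence of a minimizer then come from the same short proposition. To our knowledge, these theorems have not been proved in this way before. We first prove controllability (Theorem \ref{thm:ctrl}) and then optimality (Theorem \ref{thm:opt}), under the hypotheses of \cite{egb} and without using any result of that paper. In the same setting, the proof also yields a necessary and sufficient condition for controllability and a dual formula for the optimal cost.

\section{NOTATION AND TERMINOLOGY}

The state space $X$ is a separable metric space, which includes the manifolds considered in \cite{egb}. The control set $U$ is a nonempty compact metric space. For a metric space $Y$, we write $\mathcal{P}(Y)$ for the Borel probability measures on $Y$ and $C_b(Y)$ for the bounded continuous real functions. All measures are nonnegative. A finite Borel measure on $Y$ is determined by its integrals against $C_b(Y)$, and a measure $\mu\in\mathcal{P}(X)$ has no mass outside its support $\supp\mu$. The pushforward of $\mu$ by a Borel map $F$ is $F_\#\mu=\mu\circ F^{-1}$, and $\pi:X\times U\to X$ is the projection.

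A {\it stochastic feedback law} $K$ assigns to each $\bx\in X$ a measure $K(\bx,\cdot)\in\mathcal{P}(U)$, in such a way that $K(\cdot,B)$ is Borel for every Borel set $B\subseteq U$. These laws form the set $\mathcal{Y}(X,U)$. For $\mu\in\mathcal{P}(X)$, we let $\mu\otimes K\in\mathcal{P}(X\times U)$ be the measure $K(\bx,d\bu)\,d\mu(\bx)$. A functional $q:E\to\mathbb{R}$ on a real vector space is {\it superlinear} if $q(\varphi+\psi)\ge q(\varphi)+q(\psi)$ and $q(t\varphi)=tq(\varphi)$ for all $\varphi,\psi\in E$ and $t>0$.

We will use three textbook theorems, once each.
\begin{itemize}
\item {\it Hahn--Banach} \cite[Theorem 3.2, with signs reversed]{rudinFA}. If $q:E\to\mathbb{R}$ is superlinear, then a linear functional that is $\ge q$ on a subspace extends to a linear functional that is $\ge q$ on $E$.
\item {\it Riesz representation} \cite[Theorem 2.14]{rudinRCA}. If $Z$ is a compact metric space, then a linear functional on $C_b(Z)$ that is nonnegative on nonnegative functions is integration against a finite Borel measure.
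\item {\it Disintegration} \cite[Theorems 6.3, 6.4]{kallenberg}. Each $\nu\in\mathcal{P}(X\times U)$ equals $(\pi_\#\nu)\otimes K$ for some $K\in\mathcal{Y}(X,U)$.
\end{itemize}

\section{PROBLEM FORMULATION}

Let $T:X\times U\to X$ be continuous, and consider the control system
\begin{equation}\label{eq:sys}
\bx_{n+1}=T(\bx_n,\bu_n),\qquad \bu_n\in U .
\end{equation}
Throughout the paper, we fix an integer $N\ge1$ and two measures $\mu_0,\mu^f\in\mathcal{P}(X)$ with compact supports. The following are Problems III.2 and III.3 of \cite{egb}.

\begin{problem}\label{prob:ctrl}
(\textbf{Controllability}) Find $K_0,\dots,K_{N-1}\in\mathcal{Y}(X,U)$ such that the closed-loop measures satisfy
\begin{equation}\label{eq:closed}
\mu_{n+1}=T_\#(\mu_n\otimes K_n),\quad 0\le n<N;\qquad \mu_N=\mu^f .
\end{equation}
\end{problem}

\begin{problem}\label{prob:opt}
(\textbf{Optimal control}) Given a continuous function $c:X\times U\to\mathbb{R}$, minimize
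\begin{equation}\label{eq:cost}
\sum_{n=0}^{N-1}\int_X\int_U c(\bx,\bu)\,K_n(\bx,d\bu)\,d\mu_n(\bx)
\end{equation}
over all solutions of Problem \ref{prob:ctrl}.
\end{problem}

\section{CONTROLLABILITY ANALYSIS}

This section solves Problem \ref{prob:ctrl}. Let $R_N^{\bx}$ be the set of states $\bx_N$ that system \eqref{eq:sys} can reach from $\bx_0=\bx$. The hypothesis of \cite{egb} is
\begin{equation}\label{eq:reach}
\supp\mu^f\subseteq R_N^{\bx}\quad\text{for every }\bx\in\supp\mu_0 .
\end{equation}

As in \cite{egb}, we first look for the joint laws of state and control. These are finite measures $\nu_0,\dots,\nu_{N-1}$ on $X\times U$ with
\begin{equation}\label{eq:flow}
\begin{gathered}
\pi_\#\nu_0=\mu_0,\qquad T_\#\nu_{N-1}=\mu^f,\\
\pi_\#\nu_n=T_\#\nu_{n-1},\quad 0<n<N .
\end{gathered}
\end{equation}
Define the compact sets $S_0=\supp\mu_0$, $S_{n+1}=T(S_n\times U)$, and
\[
Z=\{(n,\bx,\bu);~0\le n<N,~\bx\in S_n,~\bu\in U\}.
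\]
By induction on $n$, \eqref{eq:flow} forces $\nu_n$ to be a probability measure concentrated on $S_n\times U$. We therefore regard $(\nu_n)$ as a single finite measure $\nu$ on $Z$, whose slice at time $n$ is $\nu_n$.

For $V=(V_0,\dots,V_N)\in C_b(X)^{N+1}$, define $DV\in C_b(Z)$ and $\ell(V)\in\mathbb{R}$ by
\begin{align*}
DV(n,\bx,\bu)&=V_{n+1}(T(\bx,\bu))-V_n(\bx),\\
\ell(V)&=\int_X V_N\,d\mu^f-\int_X V_0\,d\mu_0 .
\end{align*}
Both are linear in $V$. Every finite measure $\nu$ on $Z$ satisfies
\[
\int_Z DV d\nu=\sum_{n=0}^{N-1}\Big(\int V_{n+1}\,dT_\#\nu_n-\int V_n\,d\pi_\#\nu_n\Big).
\]
The functions $V_0,\dots,V_N$ can be chosen independently, and each tests one of the $N+1$ equations in \eqref{eq:flow}. Hence $\nu$ solves \eqref{eq:flow} if and only if
\begin{equation}\label{eq:weak}
\int_Z DV\,d\nu=\ell(V)\quad\text{for all }V .
\end{equation}

Reachability enters only through the next lemma.

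\begin{lemma}\label{lem:tele}
If \eqref{eq:reach} holds, then
\begin{equation}\label{eq:key}
\ell(V)\le N\max_Z DV\quad\text{for all }V\in C_b(X)^{N+1}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\bx\in\supp\mu_0$ and $\by\in\supp\mu^f$, take any trajectory of \eqref{eq:sys} with $\bx_0=\bx$ and $\bx_N=\by$. Its points $(n,\bx_n,\bu_n)$ lie in $Z$, so
\[
V_N(\by)-V_0(\bx)=\sum_{n=0}^{N-1}DV(n,\bx_n,\bu_n)\le N\max_Z DV .
\]
The two outer expressions do not involve the trajectory. Integrate them against $d\mu_0(\bx)\,d\mu^f(\by)$.
\end{proof}

For $\varphi\in C_b(Z)$, set
\[
q(\varphi)=\sup\{\ell(V);~DV\le\varphi\text{ on }Z\}.
\]

\begin{proposition}\label{prop:hb}
Suppose that \eqref{eq:key} holds, and let $g\in C_b(Z)$. Then \eqref{eq:flow} has a solution $\nu$ with $\int_Z g\,d\nu=q(g)$.
\end{proposition}

\begin{proof}
The constant functions $V_n\equiv n\min\varphi$ satisfy $DV\le\varphi$, so $q(\varphi)>-\infty$. By \eqref{eq:key}, $q(\varphi)\le N\max\varphi$. Thus $q$ is real-valued, and it is superlinear because $D$ and $\ell$ are linear. In particular, $q(0)=0$ and $q(-g)\le-q(g)$, so the functional $tg\mapsto tq(g)$ is $\ge q$ on the subspace $\mathbb{R}g$. The Hahn--Banach theorem extends it to a linear functional $L\ge q$ on $C_b(Z)$ with $L(g)=q(g)$.

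If $\varphi\ge0$, then taking $V=0$ gives $L(\varphi)\ge q(\varphi)\ge0$. By the Riesz theorem, $L$ is integration against a finite measure $\nu$ on $Z$. Finally, $L(DV)\ge q(DV)\ge\ell(V)$ for every $V$. Replacing $V$ by $-V$ gives $L(DV)=\ell(V)$, which is \eqref{eq:weak}.
\end{proof}

We can now prove the controllability theorem \cite[Theorem IV.5]{egb}.

\begin{theorem}\label{thm:ctrl}
Let $\mu_0,\mu^f\in\mathcal{P}(X)$ have compact supports and satisfy \eqref{eq:reach}. Then there are stochastic feedback laws $K_0,\dots,K_{N-1}$ for which \eqref{eq:closed} holds.
\end{theorem}

\begin{proof}
Lemma \ref{lem:tele} and Proposition \ref{prop:hb}, with any $g$, give a solution $\nu$ of \eqref{eq:flow}. Put $\mu_n=\pi_\#\nu_n$ for $n<N$ and $\mu_N=\mu^f$, and disintegrate $\nu_n=\mu_n\otimes K_n$. Then \eqref{eq:flow} becomes \eqref{eq:closed}.
\end{proof}

\begin{remark}\label{rem:iff}
(\textbf{An exact criterion}) As noted in \cite[Remark IV.6]{egb}, condition \eqref{eq:reach} is not necessary. In contrast, for compactly supported $\mu_0$ and $\mu^f$, Problem \ref{prob:ctrl} is solvable if and only if \eqref{eq:key} holds. Sufficiency was just proved. Conversely, if \eqref{eq:closed} holds, then the measures $\nu_n=\mu_n\otimes K_n$ solve \eqref{eq:flow}. Since $\nu(Z)=N$, equation \eqref{eq:weak} implies \eqref{eq:key}.
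\end{remark}

\begin{remark}
(\textbf{The role of disintegration}) The last step, which is shared with \cite{egb}, cannot be avoided in substance. Take $X=\mathbb{R}^2$, $U=[0,1]$, $T((a,b),u)=(b,u)$, $N=2$, and $\mu_0=\delta_{(0,0)}$. Every $\mu^f$ supported in $[0,1]^2$ satisfies \eqref{eq:reach}, and \eqref{eq:closed} says that
\[
\mu^f(A\times B)=\int_A K_1((0,a),B)\,K_0((0,0),da)
\]
for all Borel sets $A,B\subseteq[0,1]$. Thus Theorem \ref{thm:ctrl} itself implies the disintegration theorem on the square.
\end{remark}

\section{OPTIMAL CONTROL}

We turn to Problem \ref{prob:opt}. Its linear programming form, introduced in \cite{egb}, is
\begin{equation}\label{eq:lp}
\min\ \sum_{n=0}^{N-1}\int_{X\times U}c\,d\nu_n\quad\text{subject to \eqref{eq:flow}.}
\end{equation}
The integrals are finite because each $\nu_n$ is concentrated on the compact set $S_n\times U$. No further construction is needed, since Proposition \ref{prop:hb} already provides a minimizer. The next result contains \cite[Theorems V.1, V.2]{egb}.

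\begin{theorem}\label{thm:opt}
Let $\mu_0,\mu^f\in\mathcal{P}(X)$ have compact supports and satisfy \eqref{eq:reach}, or merely \eqref{eq:key}. Let $c:X\times U\to\mathbb{R}$ be continuous. Then the linear program \eqref{eq:lp} and Problem \ref{prob:opt} both have minimizers. Their common optimal value is $q(g)$, where $g(n,\bx,\bu)=c(\bx,\bu)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tele}, \eqref{eq:key} holds in either case. Let $\nu'$ be any solution of \eqref{eq:flow}. Whenever $DV\le g$, equation \eqref{eq:weak} gives
\[
\int_Z g\,d\nu'\ge\int_Z DV\,d\nu'=\ell(V).
\]
So the cost of $\nu'$ is at least $q(g)$. The measure $\nu$ of Proposition \ref{prop:hb} has cost exactly $q(g)$, and therefore solves \eqref{eq:lp}.

Any solution $(\mu_n',K_n')$ of \eqref{eq:closed} yields a solution $\nu_n'=\mu_n'\otimes K_n'$ of \eqref{eq:flow} with the same cost, so its cost \eqref{eq:cost} is at least $q(g)$. The feedback laws obtained from $\nu$ in the proof of Theorem \ref{thm:ctrl} attain this value.
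\end{proof}

\begin{remark}
(\textbf{Comparison with other proofs}) The shortest alternative that we know follows the selection method of \cite{terpin,wu}. One chooses a control sequence for each pair of endpoints, proves that the choice can be made measurably, pushes $\mu_0\times\mu^f$ forward to state-control measures, and disintegrates. This gives feasibility only. Optimality needs a separate existence argument, either for \eqref{eq:lp} by narrow compactness, or for the static problem together with a selection of optimal controls. In the proof above, the trajectories disappear from Lemma \ref{lem:tele} before anything is integrated, so their dependence on the endpoints never matters. The second existence argument is replaced by prescribing the single value $L(g)$. In exchange, our proof does not describe the route taken by an individual agent, as the selection method does.
\end{remark}

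\section{CONCLUSIONS}

We have reproved the controllability and existence theorems of \cite{egb} for continuous discrete-time systems with a compact control set, compactly supported endpoint measures, and a continuous running cost. Reachability gives inequality \eqref{eq:key}, and a single Hahn--Banach extension turns that inequality into an optimal transport. The argument does not show that the supremum defining $q(g)$ is attained. Conditions for attainment would be a natural next step, since a maximizing $V$ would identify the controls that an optimal feedback law can use.

\begin{thebibliography}{99}

\bibitem{edwards}
D.~A. Edwards. A simple proof in Monge--Kantorovich duality theory. {\it Studia Math.}, 200(1):67--77, 2010.

\bibitem{egb}
K.~Elamvazhuthi, P.~Grover, and S.~Berman. Optimal transport over deterministic discrete-time nonlinear systems using stochastic feedback laws. arXiv:1804.03108, 2018.

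\bibitem{gale}
D.~Gale. A theorem on flows in networks. {\it Pacific J. Math.}, 7(2):1073--1082, 1957.

\bibitem{hll}
O.~Hern\'andez-Lerma and J.~B. Lasserre. {\it Discrete-Time Markov Control Processes: Basic Optimality Criteria}. Springer, 1996.

\bibitem{kallenberg}
O.~Kallenberg. {\it Foundations of Modern Probability}. Springer, 2nd edition, 2002.

\bibitem{lhpt}
J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. {\it SIAM J. Control Optim.}, 47(4):1643--1666, 2008.

\bibitem{moreno}
P.~Moreno-Mu\~noz, A.~M\"uller, and G.~Neu. Generative modeling by value-driven transport. arXiv:2605.22507, 2026.

\bibitem{preciado}
V.~M. Preciado. A measure-theoretic formulation of behavioral systems. arXiv:2605.01558, 2026.

\bibitem{rudinRCA}
W.~Rudin. {\it Real and Complex Analysis}. McGraw-Hill, 3rd edition, 1987.

\bibitem{rudinFA}
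W.~Rudin. {\it Functional Analysis}. McGraw-Hill, 2nd edition, 1991.

\bibitem{strassen}
V.~Strassen. The existence of probability measures with given marginals. {\it Ann. Math. Statist.}, 36(2):423--439, 1965.

\bibitem{terpin}
A.~Terpin, N.~Lanzetti, and F.~D\"orfler. Dynamic programming in probability spaces via optimal transport. {\it SIAM J. Control Optim.}, 62(2):1183--1206, 2024.

\bibitem{villani}
C.~Villani. {\it Optimal Transport: Old and New}. Springer, 2009.

\bibitem{vinter}
R.~Vinter. Convex duality and nonlinear optimal control. {\it SIAM J. Control Optim.}, 31(2):518--538, 1993.

\bibitem{wu}
D.~Wu and A.~Rantzer. Duality-based dynamical optimal transport of discrete time systems. arXiv:2410.09801, 2024.

\end{thebibliography}

\end{document}
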